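# The Simulation Cost of Testing Posterior Estimators from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative posterior estimators often provide samples but no density. Coverage tests with random reference points characterize their accuracy in the limit of infinitely many simulations and reference functions. In this paper, we determine how many simulations a sufficient test needs, for a black-box forward model with known noise. Let $K$ bound the ratio of posterior to prior with high probability; typically $\log K$ is close to the mutual information $I$ between parameters and data. We introduce a test that detects every estimator whose coverage, conditional on the observation, is wrong by $\epsilon$ on average. For $\epsilon\ge K^{-1/4}$ it needs $O(K^{2/3}\epsilon^{-4/3})$ simulations, with no smoothness assumption and no dependence on dimension. We prove that this is optimal in the worst case, even among adaptive tests that draw arbitrarily many posterior samples. An estimator can thus be checked across observations with about $e^{2I/3}$ simulations, whereas importance sampling spends about $e^{I}$ on a single observation. We also show that, in every model whose information is concentrated, a test that knows the prior only through draws needs about $e^{I/2}$ of them.

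## 1. Introduction

Many scientific analyses infer parameters $\theta$ from an observation $x$ through an expensive simulator. An increasingly common approach is to train a generative model $\hat p(\theta|x)$ once and to use it in place of the posterior $p(\theta|x)$ for every observation (Cranmer et al., 2020). These estimators can be overconfident (Hermans et al., 2021), so they must be validated. Validation is hard because each simulation supplies only one true parameter for its observation, and because the density of the estimator is often unavailable.

Rank and coverage tests deal with the first difficulty by averaging over observations (Talts et al., 2018; Modrák et al., 2023). Lemos et al. (2023, henceforth L23) addressed the second with Tests of Accuracy with Random Points (TARP), whose credible regions are balls around reference points. Their sufficiency theorem states that an estimator is accurate if its expected coverage is correct for every function assigning reference points to observations. An actual run uses one distribution of reference points, and errors at different observations can then cancel. The theorem does not say how many simulations it takes to exclude this.

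Later work has learned the reference function (Chen et al., 2025), averaged over rich families of such functions (Remy et al., 2026), and built a scalar score from random regions (Sharief et al., 2026). Other diagnostics rely on regression, classifiers or nearest neighbours in the space of observations (Zhao et al., 2021; Linhart et al., 2023; Chatterjee et al., 2024). To our knowledge, none gives a simulation budget that suffices against all inaccurate estimators without a regularity assumption. Budgets are known for discrete samplers that behave consistently on conditioned subproblems (Meel et al., 2020), which we do not assume. One can also compute a reference posterior by importance sampling from the prior. This takes about $e^I$ simulations, where $I$ is the information gained from the data (Chatterjee & Diaconis, 2018).

Our goal is to find the true cost of a sufficient test. We work with a black-box forward model followed by known noise, a setting that includes the lensing experiment of L23. Our main contributions are a test whose cost is the two-thirds power of that of importance sampling (Theorem 3), and a matching lower bound for all sampling-based tests (Theorem 4). The exponent is familiar from testing whether two distributions on a finite alphabet are equal (Batu et al., 2013; Valiant, 2011; Chan et al., 2014; Diakonikolas & Kane, 2016), and our lower bound embeds their hard instances. Their tests count repeated symbols. Here no observation ever repeats, so we need a substitute for repetition that works for an arbitrary likelihood with unknown evidence.

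We construct this substitute in §2. We present the test and the lower bounds in §3, give applications in §4, and conclude in §5.

## 2. Formalism

In this section, we define the error to be detected and build a statistic in which errors at different observations cannot cancel.

### 2.1. Notation

The parameters $\theta\in\mathbb R^d$ have prior $\pi$, and the observation $x$ may have any dimension. The likelihood is $L(x|\theta)=\ell(x|f(\theta))$, where $f$ is a black-box forward model and $\ell$ is a known, finite noise density. A **simulation** is one evaluation of $f$. Once $f(\theta)$ is known, drawing $x$ or evaluating $L(x|\theta)$ at any $x$ costs no further simulation. The evidence $p(x)=\int L(x|\theta)\,\pi(d\theta)$ is unknown.

The estimator returns independent samples from $\hat p(\cdot|x)$. It is **accurate** if $\hat p(\cdot|x)=p(\cdot|x)$ for almost every $x$.

**Definition 1.** The **information ratio** is $w(\theta,x)=L(x|\theta)/p(x)$. It satisfies
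$$w(\theta,x)\,\pi(d\theta)=p(d\theta|x),\qquad \mathbb E_{p(x)}\,w(\theta,x)\le 1\ \text{ for every }\theta. \tag{1}$$
The mutual information is $I=\mathbb E_{p(\theta,x)}\log w$, and the **overlap** at size $N$ is
$$\rho_N=\mathbb E_{p(\theta,x)}\min(1,N/w)=\mathbb E_{\pi(\theta)p(x)}\min(w,N)\le 1 .$$

Probabilities such as $\mathbb P(w>K)$ refer to $p(\theta,x)$. The overlap bounds the chance that one of $N$ unrelated simulations explains an observation as well as the true parameter does. It is a standard quantity in channel coding (Polyanskiy et al., 2010).

### 2.2. Conditional coverage

**Definition 2.** A **random region** is a set $B\subset\mathbb R^d$ generated from $x$, fresh samples of $\hat p(\cdot|x)$ and fresh randomness. Its **conditional coverage error** is
$$\Delta=\mathbb E\,\big|\,p(B|x)-\hat p(B|x)\,\big| .$$
The **TARP region** is the closed Euclidean ball centred at a reference point $\theta_r\sim\tilde p(\cdot|x)$ and passing through a sample of $\hat p(\cdot|x)$.

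If $\hat p(\cdot|x)$ has a density, the credibility $\hat p(B|x)$ of the TARP region is uniform on $[0,1]$. Then $\Delta$ is the area between the diagonal and the coverage curve of one observation and one reference point, averaged over both. The usual TARP plot averages the curves first.

**Lemma 1.** *Suppose that $\hat p(\cdot|x)$ has a density and that the support of $\tilde p(\cdot|x)$ has nonempty interior. For TARP regions, $\Delta=0$ if and only if $\hat p$ is accurate.*

**Proof.** Accuracy clearly gives $\Delta=0$. Conversely, let $\Delta=0$. For almost every $(x,\theta_r)$, the distribution functions of $\|\theta-\theta_r\|$ under $p$ and $\hat p$ agree at radii whose credibilities are dense in $[0,1]$. By monotonicity they agree everywhere. Hence $e^{-\|\theta-\theta_r\|^2}$ has the same mean under both laws. These means are analytic in $\theta_r$, so they agree on all of $\mathbb R^d$. Convolution with a Gaussian is injective, so the laws are equal. ∎

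### 2.3. Paired coverage

Two independent true parameters for the same observation would give an unbiased estimate of the *squared* coverage error. Johnson et al. (2024) use paired responses in this way. A simulator gives only one true parameter, so we look for the second among the other simulations.

Draw a **bank** $\Theta=(\theta_1,\dots,\theta_N)$ independently from the prior. Independently of it, draw $(\theta^*,x)\sim p(\theta,x)$, two samples $\hat\theta,\hat\theta'\sim\hat p(\cdot|x)$, and a random region $B$. Write $w^*,\hat w,\hat w',w_j$ for the information ratios of these points at $x$, and let $W=\sum_{j=1}^N w_j$. We compare two parameters through the vector
$$\psi(\theta,\theta')=\Big(\mathbf 1_B(\theta)-\mathbf 1_B(\theta'),\ \operatorname{sgn}\big[L(x|\theta)-L(x|\theta')\big]\Big),\qquad \operatorname{sgn}0=0 .$$

**Definition 3.** The **paired coverage statistic** is
$$Z=\sum_{j=1}^N\omega_j\,\big\langle\psi(\theta^*,\hat\theta),\,\psi(\theta_j,\hat\theta')\big\rangle,\qquad 
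\omega_j=\frac{w_j}{\max\{w^*,\hat w,\hat w',w_j,W-w_j\}} . \tag{2}$$
The **likelihood sign** is $S=\operatorname{sgn}(w^*-\hat w)$.

The evidence cancels in (2), so $Z$ and $S$ can be computed from likelihoods. When $N\ll e^I$, the bank usually contains nothing resembling a posterior sample, and ordinary self-normalized importance weights are badly biased. The maximum in (2) makes the bias act identically on both factors of the inner product, so that the mean remains a square.

**Theorem 1.** *Let $F_t=\mathbb E\big[\psi(\theta^*,\hat\theta)\,\mathbf 1(\max(w^*,\hat w)\le 1/t)\,\big|\,x,B\big]$. For every $N\ge1$,*
$$\mathbb EZ=N\int_0^\infty \mathbb E\Big[\mathbb P(W-w_1\le 1/t\mid x)\,\|F_t\|^2\Big]\,dt\ \ge\ 0. \tag{3}$$
*In the setting of Lemma 1, $\mathbb EZ=0$ if and only if $\hat p$ is accurate.*

**Proof.** We use a level-set decomposition, as in proofs of positivity for Markov kernels (Rudolf & Ullrich, 2013):
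$$\omega_j=\int_0^\infty \mathbf 1\big(\max(w^*,\hat w)\le\tfrac1t\big)\cdot w_j\mathbf 1\big(\max(w_j,\hat w')\le\tfrac1t\big)\cdot\mathbf 1\big(W-w_j\le\tfrac1t\big)\,dt .$$
Given $(x,B)$, the pair $(\theta^*,\hat\theta)$, the pair $(\theta_j,\hat\theta')$ and the rest of the bank are independent. The first pair contributes $F_t$. By (1), the factor $w_j$ turns the law of $\theta_j$ into the posterior, so the second pair also contributes $F_t$. Fubini's theorem applies because $\omega_j\le1$, and summing over $j$ gives (3).

If $\hat p$ is accurate, then $F_t=0$ because $\psi$ is antisymmetric. For the converse, $\mathbb E[w_j|x]=1$ and Markov's inequality give
$$\mathbb P(W-w_1\le1/t\mid x)\ge 1-Nt. \tag{4}$$
So $\mathbb EZ=0$ forces $F_t=0$ almost surely, for almost every $t<1/N$. As $t\to0$, the first coordinate of $F_t$ tends to $p(B|x)-\hat p(B|x)$. Hence $\Delta=0$, and Lemma 1 applies. ∎

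A single number is therefore necessary and sufficient for accuracy, even if the reference points ignore $x$. The next two lemmas make this quantitative for any random region. The first has to allow for estimators whose samples have a much higher likelihood than the truth, since these shrink every weight in (2).

**Lemma 2.** *If $\mathbb P(w>K)\le\delta$ and $N\le K$, then*
$$\Delta\le 2\sqrt{K\,\mathbb EZ/N}-\mathbb ES+2\delta .$$

**Proof.** Fix $t\le1/K$ and let $E_t=\{\max(w^*,\hat w)>1/t\}$. On $E_t\cap\{w^*\le K\}$ we have $S=-1$, so $\mathbb E[S\mathbf 1_{E_t}]\le-\mathbb P(E_t)+2\delta$. Write $F_t=(F_t^{(1)},F_t^{(2)})$. Since $\mathbb ES=\mathbb EF_t^{(2)}+\mathbb E[S\mathbf 1_{E_t}]$,
$$\mathbb P(E_t)\le \mathbb EF^{(2)}_t-\mathbb ES+2\delta .$$
It follows that
$$\Delta\le\mathbb E|F_t^{(1)}|+\mathbb P(E_t)\le\sqrt{2\,\mathbb E\|F_t\|^2}-\mathbb ES+2\delta .$$
By (3) and (4), $\mathbb EZ\ge\frac{N}{2K}\inf_{t\le1/K}\mathbb E\|F_t\|^2$. Taking the infimum over $t$ proves the claim. ∎

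We will reuse one bank for all observations. This is the source of the saving in simulations, and it requires control of the fluctuations due to the bank.

**Lemma 3.** *For every estimator, $\mathbb EZ^2\le16\rho_N$ and $\operatorname{Var}\mathbb E[Z|\Theta]\le432\,\rho_N/N$.*

**Proof.** Let $D_j$ be the denominator of $\omega_j$. Since $\max(w_j,W-w_j)\ge W/2$,
$$D_j\ge\tfrac12\max(w^*,W),\qquad \sum_j\omega_j\le2\min(1,W/w^*).$$
The inner products in (2) lie in $[-2,2]$, so $Z^2\le16\min(1,W/w^*)$. Jensen's inequality and $\mathbb E[W|\theta^*,x]=N$ give the first claim.

Let $Z^-$, $\omega_j^-$ and $D_j^-$ be computed with $\theta_1$ removed from the bank. For $j\ne1$ we have $0\le D_j-D_j^-\le w_1$, and hence $0\le\omega_j^--\omega_j\le\omega_j^-w_1/D_j$. Using $\sum_j\omega_j^-\le2$ and adding the term $j=1$, we obtain
$$|Z-Z^-|\le\frac{12\,w_1}{\max(w^*,W)} .$$
By (1), averaging the right side over $\theta^*$ gives $12w_1\chi$, where
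$$\chi=\int\min\big(1,w(\theta,x)/W\big)\,\pi(d\theta),$$
and $\chi=0$ if $W=0$. The Cauchy–Schwarz inequality and $\mathbb E[w_1|\Theta]\le1$ give
$$\big(\mathbb E[Z-Z^-|\Theta]\big)^2\le144\,\mathbb E[w_1\chi^2|\Theta].$$
For a function $g$ of independent variables, the Efron–Stein inequality states that $\operatorname{Var}g\le\sum_j\mathbb E(g-g_j)^2$ whenever $g_j$ does not depend on the $j$th variable (Boucheron et al., 2013, Theorem 3.1). Therefore
$$\operatorname{Var}\mathbb E[Z|\Theta]\le144\,\mathbb E[W\chi^2].$$

To bound this, take two further prior draws, with information ratios $w_a,w_b$ at $x$, and let $T=W+w_a+w_b$. If $w_a\le w_b$, then
$$W\min\Big(1,\frac{w_a}W\Big)\min\Big(1,\frac{w_b}W\Big)\le\frac{w_aw_b}{\max(w_b,W)}\le\frac{3w_aw_b}{T},$$
and the other case is symmetric. So $\mathbb E[W\chi^2]\le3\,\mathbb E[w_aw_b/T]$, with $0/0=0$. The $N+2$ ratios are exchangeable, which gives
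$$\mathbb E\frac{w_aw_b}{T}=\frac1{N+1}\,\mathbb E\frac{w_a(T-w_a)}{T}\le\frac{\mathbb E\min(w_a,T-w_a)}{N+1}\le\frac{\mathbb E\min(w_a,N+1)}{N+1}\le\frac{\rho_N}{N}.$$
The second inequality is again Jensen's. ∎

## 3. Our method

We first show that existing tests have a blind spot at any small budget. We then give the new test and prove that its budget is optimal.

### 3.1. A blind spot in every model

TARP, simulation-based calibration and classifier tests learn about the prior only through draws from it. The following random-coding argument applies to any such test, even one that knows the forward model and the density of the estimator.

**Theorem 2.** *Take any model whose prior $\pi$ has a density, and let $\hat p$ be its exact posterior. Let $M$ be a positive integer with $\rho_M\le1/100$. Suppose that a test sees $N\le\sqrt M/5$ prior draws and rejects $\hat p$ with probability at most $1/3$. Then there is a prior $\pi'$ such that, with the same likelihood and the same $\hat p$:*

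- *the information ratio is at most $M$;*
- *the TARP regions have $\Delta\ge1/8$;*
- *the test rejects with probability less than $1/2$.*

**Proof.** Let $\pi'$ be uniform on $M$ independent draws from $\pi$, with posterior $p'$. Its information ratio is at most $M$. Let $e(\pi')$ be the mean of $1-p'(\{\theta^*\}|x)$ in the new model. Averaged over $\pi'$, the pair $(\theta^*,x)$ has its original law, and the other atoms form an independent bank of size $M-1$. Hence
$$\mathbb E\,e(\pi')=\mathbb E\frac{W}{w^*+W}\le\rho_M ,$$
so $e(\pi')\le1/8$ with probability at least $0.92$. The number $p'(B|x)$ is within $1-p'(\{\theta^*\}|x)$ of $0$ or $1$, while $\hat p(B|x)$ is uniform on $[0,1]$. Thus $\Delta\ge1/4-e(\pi')$.

Averaged over $\pi'$, the $N$ draws are independent draws from $\pi$ unless some atom is picked twice. That has probability at most $N^2/(2M)\le1/50$. Some $\pi'$ with $e(\pi')\le1/8$ therefore has rejection probability at most $(1/3+1/50)/0.92<1/2$. ∎

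If $\mathbb P(\log w<I-s)\le1/200$, we may take $M=\lfloor e^{I-s}/200\rfloor$. The blind spot then persists up to a constant times $e^{(I-s)/2}$ draws.

### 3.2. Paired coverage testing

> **Algorithm 1.** Paired coverage test with size $N$ and error probability $\beta$.
>
> 1. Draw a bank $\theta_1,\dots,\theta_N\sim\pi$ and run the forward model on it.
> 2. For $i=1,\dots,N$:
>    - Simulate $(\theta_i^*,x_i)\sim p(\theta,x)$.
>    - Draw $\hat\theta_i,\hat\theta_i'\sim\hat p(\cdot|x_i)$ and run the forward model on both.
>    - Draw a region $B_i$, and compute $Z_i$ and $S_i$ from Definition 3.
> 3. With $\tau=\sqrt{2\log(2/\beta)}$, reject if $\sum_iZ_i>\tau\big(\sum_iZ_i^2\big)^{1/2}$ or $\sum_iS_i<-\tau\sqrt N$.

The algorithm uses $4N$ simulations. It differs from TARP in three ways:

- It correlates the coverage errors of different simulations, weighted by how well one explains the observation of another.
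- With TARP regions, it needs only three posterior samples per observation.
- It includes a rank test of the likelihood, a test quantity recommended by Modrák et al. (2023).

We can now state our main result.

**Theorem 3.** *For each $\beta\in(0,1)$ there is a constant $C_\beta$ such that the following holds for every model, estimator and random region.*

1. *If $\hat p$ is accurate, Algorithm 1 rejects with probability at most $\beta$, for every $N$.*
2. *If $\Delta\ge\epsilon>0$ and $\mathbb P(w>K)\le\epsilon/8$, it rejects with probability at least $1-\beta$ whenever*
$$N^3\epsilon^4\ge C_\beta\max(K,N)^2\rho_N . \tag{5}$$

*In particular, $N\ge C_\beta\,(K^{2/3}\epsilon^{-4/3}+\epsilon^{-4})$ suffices.*

**Proof.** Suppose that $\hat p$ is accurate. Swapping $\theta_i^*$ with $\hat\theta_i$ preserves the joint law of all the variables and flips the signs of $Z_i$ and $S_i$. We may therefore multiply each pair $(Z_i,S_i)$ by an independent random sign. Hoeffding's inequality for these signs bounds the probability of each rejection event by $e^{-\tau^2/2}=\beta/2$.

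For the second part, replace $K$ by $\max(K,N)$, so that $N\le K$. Then $\rho_N\ge\frac78N/K$, and (5) implies $N^2\epsilon^4\ge\frac78C_\beta$. If $\mathbb ES<-\epsilon/4$, Hoeffding's inequality shows that the sign test rejects with probability at least $1-\beta$, provided $C_\beta$ is large.

Otherwise, Lemma 2 gives $\mathbb EZ\ge N\epsilon^2/(16K)$. The $Z_i$ are independent and identically distributed given the bank. By Lemma 3, their average $\bar Z$ has variance at most $448\rho_N/N$. Chebyshev's and Markov's inequalities show that, with probability at least $1-\beta$,
$$\bar Z>\frac{N\epsilon^2}{16K}-22\sqrt{\frac{2\rho_N}{\beta N}}\qquad\text{and}\qquad \frac{\tau}{N}\Big(\sum_iZ_i^2\Big)^{1/2}\le4\tau\sqrt{\frac{2\rho_N}{\beta N}} .$$
On this event the test rejects, as long as $C_\beta\ge512(4\tau+22)^2/\beta$. The last statement follows from $\rho_N\le1$. ∎

**Remark 1.** The algorithm does not use $K$, which is needed only to interpret a pass. An upper bound on $K$ can be estimated from simulations and any density model $q(x)$, because Markov's inequality gives $\mathbb P(w>K'/\delta)\le\mathbb P(L/q>K')+\delta$.

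**Remark 2.** The test adapts to easier models. If $w$ always lies within a constant factor of $K$, then $\rho_N=O(N/K)$. For $\epsilon\ge K^{-1/4}$, the cost falls to $O(K^{1/2}\epsilon^{-2})$.

### 3.3. Optimality

A **sampling-based test** is any randomized procedure that knows the prior and the noise, evaluates $f$ at adaptively chosen parameters, and samples $\hat p$ at adaptively chosen observations. It may draw up to $n$ posterior samples, where $n$ is finite but otherwise arbitrary. Only simulations are charged. The next theorem shows that condition (5) is sharp in $K$, in $\epsilon$ and in the overlap.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$, $0<\epsilon\le c$, $N/(cK)\le\rho\le1$ and*
$$N^3\epsilon^4\le c\,K^2\rho .$$
*Let the prior and the TARP reference points be uniform on $[0,1]$, and let the noise be additive and uniform on $[0,1)$. For every sampling-based test with $N$ simulations, there are a forward model with $w\le K$ and $\rho_N\le\rho$, and an estimator, such that one of the following holds:*

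- *the estimator is accurate and is rejected with probability greater than $1/3$;*
- *the estimator has $\Delta\ge\epsilon$ and is accepted with probability greater than $1/3$.*

**Proof.** Suppose that some test avoids both failures. We turn it into a test of equality of two distributions $u,v$ on $\{1,\dots,k\}$, where $k=\lfloor K/2\rfloor$ and all probabilities are at least $3/(4k)$. For small $c$, the number $k$ is large and $N/k$ is small.

*Step 1: the model.* Divide each half of $[0,1]$ into $G$ equal cells. Round $u$ and $v$ to distributions with values in $\mathbb Z/G$, by the same rule and changing each entry by at most $1/G$. In this step $u,v$ denote the rounded distributions. Label exactly $Gu_y$ left cells and $Gv_y$ right cells with $y$, in a uniformly random arrangement. Let $f(\theta)$ be the label of the cell containing $\theta$.

An observation reveals $y=\lfloor x\rfloor$. The posterior is uniform on $f^{-1}(y)$, and $w=2/(u_y+v_y)$ there. The estimator picks a half with a fair coin and returns a uniform point of $f^{-1}(y)$ in that half. At impossible observations it returns a prior draw. It is accurate if $u=v$.

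If $\theta_r<1/4$, every point of the left half is closer to $\theta_r$ than every point of the right half. A ball of credibility $\gamma<1/2$ then misses the right half, and its coverage error is $\gamma|u_y-v_y|/(u_y+v_y)$. The case $\theta_r>3/4$ is symmetric. For every arrangement, therefore,
$$\Delta\ge\frac12\int_0^{1/2}\gamma\,d\gamma\cdot\frac{\|u-v\|_1}{2}=\frac{\|u-v\|_1}{32}. \tag{6}$$

*Step 2: posterior samples do not help.* We emulate the test using $N$ samples from each of $u$ and $v$, keeping a table of exposed cells.

- A simulation in an exposed cell returns the recorded label.
- A simulation in a new cell labels it with a fresh sample from $u$ or $v$, according to its half.
- A request for a posterior sample at $y$ tosses a fair coin, picks a uniform unexposed cell in that half, labels it $y$, and returns a uniform point of it.

In the real experiment the label counts are fixed, so a transcript is equally likely under all arrangements consistent with it. Given the transcript, the remaining labels are thus uniformly arranged over the unexposed cells. The law of a new cell's label is within $O((k+N+n)/G)$ of $u$ or $v$ in total variation. A posterior sample lands in an exposed cell with probability $O(k(N+n)/G)$, and otherwise its cell is uniform among the unexposed cells of its half. Coupling step by step, the emulation errs with probability $O(k(N+n)^2/G)$. We take $G$ large enough to make this at most $1/100$.

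*Step 3: hard distributions.* We use the construction with heavy and light labels from closeness testing (Valiant, 2011; Chan et al., 2014), in the randomized form of Diakonikolas & Kane (2016). Each label $y$ independently receives a uniform sign $\xi_y$, and is independently heavy with probability $h=\rho N/(200k)$. Put
$$(\tilde u_y,\tilde v_y)=\begin{cases}(1/N,\ 1/N)&\text{if $y$ is heavy},\\ \big((1+\eta\xi_y)/k,\ (1-\eta\xi_y)/k\big)&\text{otherwise}.\end{cases}$$
Here $\eta=0$ under the null hypothesis and $\eta=100\epsilon\le1/10$ under the alternative. Normalize $\tilde u$ and $\tilde v$ to get $u$ and $v$.

By Markov's and Chebyshev's inequalities, with probability at least $9/10$ there are at most $\rho N/10$ heavy labels and at least $k/4$ light labels of each sign. On this event both normalizing constants lie in $[0.81,1.2]$. So all probabilities are at least $3/(4k)$, and
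$$w\le\tfrac23K,\qquad \rho_N\le\rho/8+2N/k\le\rho/2 .$$
Under the null, $u=v$. Under the alternative, light labels $y,y'$ with signs $+,-$ satisfy
$$|u_y-v_y|+|u_{y'}-v_{y'}|\ge(u_y-u_{y'})+(v_{y'}-v_y)\ge2\eta/k .$$
Hence $\|u-v\|_1\ge\eta/2$, and (6) gives $\Delta\ge\frac32\epsilon$. These margins absorb the rounding when $G$ is large, so the guarantee of the test applies.

*Step 4: indistinguishability.* Observe independent Poisson counts with means $10N\tilde u_y$ and $10N\tilde v_y$. Listed in random order, they give independent samples from $u$ and $v$. On the event of Step 3, there are at least $N$ of each, except with probability $2/100$. The emulated test thus distinguishes the two laws of the counts with advantage at least
$$\tfrac13-2\big(\tfrac1{10}+\tfrac2{100}+\tfrac1{100}\big)>\tfrac1{20}.$$

On the other hand, the pairs of counts are independent across labels. The total count $t$ of a label is $\mathrm{Poi}(20)$ if it is heavy and $\mathrm{Poi}(\lambda)$ if it is light, where $\lambda=20N/k\le1$. Given $t$, the first count is $\mathrm{Bin}(t,1/2)$, except for a light label under the alternative. In that case it is an equal mixture of $\mathrm{Bin}(t,(1\pm\eta)/2)$, whose $\chi^2$ divergence from $\mathrm{Bin}(t,1/2)$ is
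$$\tfrac12\big[(1+\eta^2)^t+(1-\eta^2)^t\big]-1\le2^t\eta^4\,\mathbf 1(t\ge2).$$
Bounding the null law from below by its heavy component, the divergence for one label satisfies
$$\kappa\le\sum_{t\ge2}\frac{\mathrm{Poi}_\lambda(t)^2}{h\,\mathrm{Poi}_{20}(t)}\,2^t\eta^4\le\frac{e^{20}\eta^4}{h}\sum_{t\ge2}\frac{(\lambda^2/10)^t}{t!}=O\Big(\frac{\eta^4\lambda^4}{h}\Big).$$
So $k\kappa=O\big(N^3\epsilon^4/(K^2\rho)\big)=O(c)$. The total variation distance between the two laws is at most $\frac12\sqrt{e^{k\kappa}-1}$. This is below $1/20$ for small $c$, a contradiction. ∎

Taking $\rho=1$ gives the worst-case cost.

**Corollary 1.** *Let $K^{-1/4}\le\epsilon\le c$. Over models with $w\le K$, the number of simulations that a sampling-based test needs to distinguish accuracy from $\Delta\ge\epsilon$ is $\Theta(K^{2/3}\epsilon^{-4/3})$.*

**Remark 3.** This cost comes from the missing density. If $\pi$ and $\hat p$ can both be evaluated, one can check whether $\pi L/\hat p$ takes the same value at $\theta^*$ and $\hat\theta$. This is the self-consistency property used by Schmitt et al. (2024). An accurate estimator always passes. Any estimator fails with probability at least the mean total variation distance between $p$ and $\hat p$, which is at least $\Delta$. So $O(1/\epsilon)$ simulations suffice, whatever $K$ is.

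## 4. Applications

### 4.1. Testing all position functions at once

The sufficiency theorem of L23, applied to balls, assumes that
$$\Gamma=\sup_{\theta_r(\cdot),\,\alpha}\big|\mathrm{ECP}(\hat p,\alpha,\theta_r)-(1-\alpha)\big|$$
vanishes. Here $\mathrm{ECP}$ is the probability that $\theta^*$ lies in the ball of credibility $1-\alpha$ centred at $\theta_r(x)$, and the supremum includes all measurable functions into $\mathbb R^d$. We can test this hypothesis without searching over functions.

**Corollary 2.** *Fix $d$ and $0<\epsilon\le c$. Over models with $w\le K$ and estimators that have densities, the number of simulations that a sampling-based test needs to distinguish accuracy from $\Gamma\ge\epsilon$ is $\Theta_{d,\epsilon}(K^{2/3})$ as $K\to\infty$. The constants do not depend on the dimension of $x$.*

**Proof.** Suppose $\Gamma\ge\epsilon$. With probability at least $\epsilon/2$ over $x$, the masses of some ball under $p(\cdot|x)$ and $\hat p(\cdot|x)$ differ by more than $\epsilon/2$. Lemma 4 in Appendix A then gives a random region with $\Delta\ge\frac\epsilon2\gamma(d,\epsilon/2)>0$, and Theorem 3 applies.

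For the lower bound, add $d-1$ independent uniform coordinates to the prior and the estimator of Theorem 4, and let $f$ ignore them. Take credibility $1/2$, and send $\theta_r(x)$ to infinity along the first axis, on the side that the posterior favours. This gives $\Gamma\ge\|u-v\|_1/4$, which replaces (6). ∎

### 4.2. Simulators with latent variables

In simulation-based inference, a run often returns $\theta$ together with a random signal $s$, and then $x\sim\ell(\cdot|s)$. The likelihood of a posterior sample is now intractable. Suppose that a bound $\bar\ell(x)\ge\sup_s\ell(x|s)$ is known. Accepting a run with probability $\ell(x|s)/\bar\ell(x)$ yields exact posterior samples (Wilkinson, 2013), at rate $a(x)=p(x)/\bar\ell(x)$. This includes rejection ABC with exact matching of discrete data.

We modify Algorithm 1 as follows. For each observation, apply the acceptance rule to the whole bank and choose an accepted entry $\theta_J$ uniformly at random. Put
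$$Z=\big(\mathbf 1_B(\theta^*)-\mathbf 1_B(\hat\theta)\big)\big(\mathbf 1_B(\theta_J)-\mathbf 1_B(\hat\theta')\big),$$
or $Z=0$ if nothing is accepted. Reject if $\sum_iZ_i>\tau\sqrt N$.

**Theorem 5.** *This test rejects an accurate estimator with probability at most $\beta$. If $\Delta\ge\epsilon$ and $\mathbb P(a(x)<1/K)\le\epsilon/2$, it rejects with probability at least $1-\beta$ once $N\ge C_\beta(K^{2/3}\epsilon^{-4/3}+\epsilon^{-4})$.*

**Proof.** The first claim follows by swapping, as before. For the second, again assume $N\le K$. Given $x$ and that some entry is accepted, $\theta_J$ is an independent posterior sample. Hence
$$\mathbb EZ=\mathbb E\Big[\big(1-(1-a)^N\big)\big(p(B|x)-\hat p(B|x)\big)^2\Big]\ge\frac{N}{2K}\cdot\frac{\epsilon^2}{4}.$$
Choose $J$ by independent random priorities. Deleting entry $j$ then changes $Z$ only when $J=j$, and by at most $2$. Let $w_j=\ell(x|s_j)/p(x)$, and let $n_j$ count the other accepted entries. By Cauchy–Schwarz and $\mathbb E[w_j|\Theta]\le1$,
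$$\mathbb P(J=j|\Theta)^2=\Big(\mathbb E\Big[\frac{w_ja}{1+n_j}\Big|\Theta\Big]\Big)^2\le\mathbb E\Big[\frac{2w_ja^2}{(1+n_j)(2+n_j)}\Big|\Theta\Big].$$
Given $x$, the count $n_j$ is $\mathrm{Bin}(N-1,a)$ and independent of $w_j$. The right side therefore has mean at most $2/(N(N+1))$. The Efron–Stein inequality gives $\operatorname{Var}\mathbb E[Z|\Theta]\le8/N$, so $\operatorname{Var}\bar Z\le9/N$. Chebyshev's inequality completes the proof. ∎

The models of Theorem 4 have $\bar\ell=1$ and $a\ge1/K$, so this rate is also optimal for $K^{-1/4}\le\epsilon\le c$.

### 4.3. Gravitational lensing

The source reconstruction experiment of L23 has a Gaussian prior and $x\sim\mathcal N(A\theta,\sigma_n^2\mathbb I)$. For such models the bounds can be written in terms of $I$.

**Corollary 3.** *Fix $\beta$ and $0<\epsilon\le1/8$, and consider linear Gaussian models with nondegenerate priors and $I\to\infty$.*

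1. *Algorithm 1 detects $\Delta\ge\epsilon$ with $\log N=\frac23I+O(\sqrt I)$, in any dimension.*
2. *If $I/d\to\infty$, it does so with $\log N=(\frac12+o(1))I$.*
3. *The blind spot of Theorem 2 persists up to $\log N=\frac12I-O(\sqrt I)$.*

**Proof.** Let $r_1,\dots,r_d$ be the canonical correlations of $\theta$ and $x$, so that $I=-\frac12\sum_l\log(1-r_l^2)$. Rotating each canonical pair by $45^\circ$ gives
$$\log w=I+\tfrac12\sum_lr_l\,(g_l^2-\tilde g_l^{\,2}),$$
with independent standard normal $g_l,\tilde g_l$. The variance is $\sum_lr_l^2\le2I$. By Chebyshev's inequality we may take $\log K=I+O(\sqrt I)$ and $\log M=I-O(\sqrt I)$. This proves the first and third claims. For the second, let $s=1-d/I$. Then
$$\rho_N\le N^s\,\mathbb Ew^{-s}=(Ne^{-I})^s\prod_l(1-s^2r_l^2)^{-1/2}\le Ne^{-I}\big(e^2I/d\big)^{d/2}=Ne^{-I+o(I)},$$
and we substitute this into (5). ∎

## 5. Conclusions

With known noise, a test based on samples can be both necessary and sufficient at a finite simulation budget. That budget is set by the information in the data, and in the worst case it is $\Theta(K^{2/3}\epsilon^{-4/3})$. This is of smaller order than the cost of one reference posterior by importance sampling, but it is still exponential in the information. When the data carry hundreds of nats, passing a test at a practical budget implies accuracy only under further assumptions on the model or the estimator.

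Our results have limits. The null hypothesis is exact accuracy, so the test may also reject estimators with errors below $\epsilon$. We count simulations, while Algorithm 1 also evaluates the noise density $O(N^2)$ times. The constants are not optimized, and those of Corollary 2 grow rapidly with $d$. The worst-case bound uses a discontinuous forward model and uniform noise. For Gaussian models at a fixed signal-to-noise ratio per mode, our bounds leave the exponent between $1/2$ and $2/3$.

## 6. Broader Impact

This work is theoretical. It lets an analyst state which errors a passed test has excluded, and it may discourage reading a diagonal coverage plot as a proof of accuracy. All guarantees are relative to the simulator and averaged over its observations. They say nothing about whether the simulator describes real data.

## A. A random region that detects an error on any ball

The construction follows the random sampling method of Clarkson (1987). Braverman et al. (2019) use similar approximations of half-spaces.

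**Lemma 4.** *For every $d$ and $\epsilon\in(0,1)$ there are $\gamma(d,\epsilon)>0$ and a rule that builds a random set $B$ from finitely many samples of a law $Q$ on $\mathbb R^d$, with the following property. If $Q$ has a density, and a law $P$ differs from $Q$ by more than $\epsilon$ on some closed ball, then $\mathbb E|P(B)-Q(B)|\ge\gamma(d,\epsilon)$.*

**Proof.** Let $D=d+2$ and $\phi(\theta)=(\|\theta\|^2,\theta,1)\in\mathbb R^D$. For $b\ne0$, the set $\{\langle b,\phi\rangle=0\}$ is $Q$-null. Draw $n>D^2$ samples from $Q$, with lifts $\phi_1,\dots,\phi_n$. Almost surely any $D$ lifts are linearly independent, so any $D-1$ of them have exactly two unit normals. A *candidate* is a set
$$B=\{\theta:\langle b_l,\phi(\theta)\rangle>0\text{ for }l=1,\dots,D\},$$
where each $b_l$ is such a normal. There are $R=\big(2\binom n{D-1}\big)^D$ choices, and we pick one uniformly. Let $\bar B$ be defined by the weak inequalities, so that $Q(\bar B)=Q(B)$.

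Either the interior or the complement of the given ball is a set $H=\{\langle b,\phi\rangle>0\}$ with $Q(H)-P(H)>\epsilon$. Almost surely, the cone
$$\{b':\langle b',\phi_i\rangle\langle b,\phi_i\rangle\ge0\text{ for all }i\}$$
is pointed. It contains $b$, so by Carathéodory's theorem $b$ is a positive combination of at most $D$ of its extreme rays. Each such ray is normal to $D-1$ lifts. Repeating rays if necessary, we obtain a candidate $B\subset H$ such that $H\setminus\bar B$ contains no sample.

Any fixed choice of candidate depends on at most $D^2$ samples. Conditionally on those, the probability that $H\setminus\bar B$ has $Q$-mass above $\epsilon/2$ and contains none of the others is at most $(1-\epsilon/2)^{n-D^2}$. Since $R$ is polynomial in $n$, we can choose $n=n(d,\epsilon)$ with $R(1-\epsilon/2)^{n-D^2}\le1/2$. With probability at least $1/2$, some candidate then satisfies
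$$Q(B)-P(B)\ge Q(H)-\epsilon/2-P(H)>\epsilon/2 .$$
The claim follows with $\gamma=\epsilon/(4R)$. ∎
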